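# Quantile Sensitivities of Discrete Losses with Generic Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of quantile sensitivities presuppose a density. For this reason, Fu, Hong, and Hu (2009) give every obligor in their credit risk example a continuous random loss. With fixed exposures the loss is discrete, and the derivative of its value at risk (VaR) with respect to a default parameter is zero wherever it exists. We show that a meaningful sensitivity exists nevertheless, and we find the scale at which it appears. The defaults may have any joint distribution that is smooth in the parameter. The exposures are drawn once, independently, from densities of bounded variation, and are then held fixed. Suppose that the default scenarios near the VaR have probability at most $p$, apart from a set of small mass, and that a smoothed density is not too small at the VaR. Then, with high probability, the VaR has a first-order expansion in the parameter and in every exposure down to resolution $p^{1-\beta}$, for any $\beta>0$. The bounds carry factors polynomial in the portfolio size and the regularity constants. The exponent one is optimal. The coefficients can be estimated at rate $n^{-1/2}$, down to the same resolution, with no shrinking bandwidth. In the common-shock model with $m$ obligors and equal default thresholds, the critical perturbation size is $e^{-mH}$ on the exponential scale, where $H$ is an explicit entropy.

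*Key words:* quantiles; value at risk; credit risk; discrete losses; gradient estimation; smoothed analysis

## 1. Introduction

Hedging, capital allocation, and optimization under a VaR constraint all require the sensitivity of a quantile $q_\alpha(\theta)$ to a parameter $\theta$. If the loss has a smooth distribution function $F(t;\theta)$, then

$$q_\alpha'(\theta)=-\frac{\partial_\theta F(t;\theta)}{\partial_tF(t;\theta)}\bigg|_{t=q_\alpha(\theta)}. \tag{1}$$

Hong (2009) and Liu and Hong (2009) estimated this quantity by batching and by kernel smoothing. Fu, Hong, and Hu (2009) reached the rate $n^{-1/2}$ by conditional Monte Carlo. Their method tolerates the jumps that defaults cause in the sample path, but it needs a density in the denominator of (1). They obtain one by making the loss given default a continuous random variable. Later central limit theorems and likelihood ratio estimators (Peng et al. 2017, 2021) also work with a density.

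Many standard credit models have fixed exposures instead (Glasserman and Li 2005, Bassamboo et al. 2008). The VaR is then the loss in a single default scenario. Its derivative with respect to a default parameter is zero wherever it exists. Its derivative with respect to an exposure is generically zero or one, according to whether the obligor defaults in that scenario. Neither number predicts the effect of a realistic change. We ask whether some other number does, and for which sizes of change.

We answer these questions for *generic* exposures, drawn once from independent densities of bounded variation. A small random perturbation of an arbitrary portfolio is an example. The default probabilities must be smooth in $\theta$, but the dependence among defaults is unrestricted. Up to polynomial factors, the results are as follows.

* Suppose that nearly all the probability near the VaR comes from scenarios of probability at most $p$, and that a smoothed density is bounded below at the VaR. At any prescribed level $\alpha$, with high probability, all small perturbations well above $p^{1-\beta}$ give nearly the same difference quotient. It is given by an explicit version of (1) (Theorem 2).
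* A perturbation much smaller than the scenario probabilities leaves the VaR scenario unchanged at most levels (Theorem 3). The exponent one therefore cannot be improved.
* Under the conditions of Theorem 2, the same number approximates the sensitivity of Fu et al. (2009) when the losses given default carry a small noise above this resolution (Corollary 1). It can be estimated at rate $n^{-1/2}$ down to that resolution (Theorem 4).
* In their common-shock model with equal thresholds, the critical size decays exponentially in the number of obligors, and we identify the exponent (Theorem 5).

Earlier work on discrete credit losses computes risk contributions by saddlepoint, importance sampling, or Fourier methods (Martin et al. 2001, Glasserman 2005, Fang et al. 2026), or treats the nonsmooth function exactly (Sui and Tang 2026). Large-portfolio approximations (Gordy 2003) describe the VaR itself. However, an approximation that is off by one exposure says nothing about changes of $\theta$ smaller than $1/m$. To our knowledge, the range of perturbations for which a sensitivity exists has not been determined before.

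The main tool is a local limit theorem for randomly weighted sums of arbitrarily dependent indicators (Theorem 1). Several of its ingredients are borrowed. The randomization is that of smoothed analysis (Spielman and Teng 2004, Beier and Vöcking 2006). Averaging a squared Fourier transform over the weights goes back to Kaufman (1968); see also Klartag and Sodin (2012). For estimates that are uniform in the loss level, that argument stops at resolution $\sqrt p$. Exponentially fine results are known for random subset sums under the uniform distribution on subsets (Lueker 1998, Borgs et al. 2001, 2009), and we take from Borgs et al. (2009) the classification of tuples by rank. We reach $p^{1-\beta}$ for every distribution by combining this classification with an additive energy inequality of Kovač (2023).

Section 2 gives the general results, §3 the estimator, and §4 the credit risk application. The longer proofs are in the appendix.

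## 2. A Smooth Form of the Quantile Sensitivity

Let $Y\in\{0,1\}^m$, $m\ge2$, be a vector of default indicators with probability mass function $P_\theta$. We call its possible values *scenarios*. For exposures $l=(l_1,\dots,l_m)$, the loss is $L=l\cdot Y$, and

$$q_\alpha(\theta,l)=\min\{t:\Pr\{L\le t\}\ge\alpha\}.$$

We fix $\theta$ and write $P=P_\theta$ and $q=q_\alpha(\theta,l)$. The symbols $\Pr$ and $\mathrm E$ refer to the defaults, with $l$ held fixed. The symbols $\mathbb P$ and $\mathbb E$ refer to the initial draw of $l$.

**Assumption 1.** The $l_i$ are independent. Each has a density $h_i$ that vanishes outside $[0,1]$ and has total variation $V_i$ on $\mathbb R$. The number $N$ satisfies $N\ge\sum_iV_i$.

Because $V_i\ge2\sup h_i\ge2$, we have $N\ge2m$ and $h_i\le N$. If each $l_i$ is uniform on an interval of length $\sigma$ around an arbitrary nominal value, then $\sum_iV_i=2m/\sigma$.

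**Assumption 2.** There is a score function $S=S(Y)$ such that $\mathrm E[S^2]\le N^2$ and

$$\sum_y\big|P_{\theta+\delta}(y)-P(y)-\delta P(y)S(y)\big|\le N\delta^2\qquad\text{for }|\delta|\le1/N. \tag{2}$$

Let $q^0(\delta)$ be the quantile after $\theta$ is increased by $\delta$. For $i=1,\dots,m$, let $q^i(\delta)$ be the quantile after $l_i$ is increased by $\delta$. The difference quotients are $D_j(\delta)=(q^j(\delta)-q)/\delta$. With $\mathbb P$-probability one, the $2^m$ possible losses are distinct. There is then a unique *VaR scenario* $y^*$ with $l\cdot y^*=q$.

To describe the quotients, we use a kernel whose Fourier transform is nearly flat around the origin, in the spirit of Politis and Romano (1999):

$$k(x)=\frac{\sin 2Nx}{\pi x}\,e^{-Nx^2/2},\qquad K(x)=\int_{-\infty}^xk(u)\,du. \tag{3}$$

The transform $\hat k(\omega)=\int k(x)e^{-\mathrm i\omega x}dx$ is the probability that a normal variable with mean $\omega$ and variance $N$ lies in $[-2N,2N]$. Since $e^{-N/2}\le2^{-m}$,

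$$0\le\hat k\le1,\qquad \int\hat k=4N,\qquad 1-\hat k(\omega)\le2^{-m}\ \text{ for }|\omega|\le N. \tag{4}$$

Directly from (3), with an absolute constant $C$,

$$|k|\le N,\quad |k'|\le CN^2,\quad |K|\le2,\quad |k(x)|+|K(x)-1\{x\ge0\}|\le2^{-m}\ \text{ for }|x|\ge1. \tag{5}$$

The bound on $K$ holds because the integrals of $k$ between consecutive positive zeros alternate in sign and decrease in size. Define

$$\begin{gathered}f(t)=\mathrm E[k(t-L)],\qquad a_0(t)=-\mathrm E[S\,K(t-L)],\qquad a_i(t)=\mathrm E[Y_i\,k(t-L)],\\ v_j=a_j(q)/f(q),\qquad j=0,1,\dots,m.\end{gathered} \tag{6}$$

Thus $v_j$ is the ratio (1), evaluated at $q$, with $F(t)$ replaced by $\mathrm E[K(t-L)]$. It depends on the realized exposures but not on $\delta$.

The kernel has polynomial resolution. The first theorem says that it nevertheless describes the loss distribution almost down to the size of an atom.

**Theorem 1.** *Suppose that Assumption 1 holds. For every $\beta\in(0,1/2]$, there are constants $c,C>0$, depending only on $\beta$, with the following property. Let $2^{-m}\le p\le1$, and let $w:\{0,1\}^m\to[0,p]$ be nonrandom weights with $\sum_yw(y)\le1$. With $\mathbb P$-probability at least $1-CN^2p^c$, simultaneously for all $s<t$,*

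$$\Big|\sum_yw(y)1\{s<l\cdot y\le t\}-\int_s^t\sum_yw(y)k(x-l\cdot y)\,dx\Big|\le CN^2\big[p^c(t-s)+p^{1-\beta}\big]. \tag{7}$$

Real models also contain scenarios of large probability, such as the one with no defaults. Our main result allows them, provided that they carry little mass near the VaR.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For every $\beta\in(0,1/2]$, there are constants $c,C>0$, depending only on $\beta$, with the following property. Fix $\alpha\in(0,1)$, $p\in[2^{-m},1]$, and a nonrandom interval $J$, possibly $\mathbb R$. Let $J^+$ be the set of points within distance $3$ of $J$, and put*

$$\kappa=\mathbb E\Pr\{P(Y)>p,\ L\in J^+\},\qquad \varepsilon=p^c+\kappa^{1/4},\qquad \Delta=p^{1-\beta}. \tag{8}$$

*There is a set $\mathcal G$ of exposure vectors with $\mathbb P(\mathcal G)\ge1-CN^9\varepsilon$ such that, whenever $l\in\mathcal G$ and*

$$q\in J,\qquad f(q)\ge1/N, \tag{9}$$

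*we have, for all $j=0,\dots,m$ and all $|\delta|\le1/(CN^9)$,*

$$\big|q^j(\delta)-q-\delta v_j\big|\le CN^9\big(\varepsilon|\delta|+\delta^2+\Delta\big). \tag{10}$$

*If $\max_yP(y)\le p$, the same set $\mathcal G$ serves for all $\alpha$.*

**Remark 1.** The theorem is informative when $N$ is polynomial in $m$ and both $p$ and $\kappa$ decay faster than any power of $m$. Then $D_j(\delta)$ is close to $v_j$ throughout the range $N^9\Delta\ll|\delta|\ll N^{-9}$. The second condition in (9) replaces the usual requirement of a positive density at the quantile.

**Remark 2.** The quantity $\kappa$ is easy to bound in factor models. Suppose that, given any number of factors, the obligors default independently with probabilities $U_1,\dots,U_m$. Put $M=\sum_i\min(U_i,1-U_i)$. Every scenario has conditional probability at most $e^{-M}$, and fewer than $1/p$ scenarios have $P(y)>p$. Hence

$$\kappa\le p+\mathbb E\Pr\{M<2\log(1/p),\ L\in J^+\}.$$

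**Remark 3.** Some condition on the exposures is necessary. If they all equal one, then $D_0(\delta)$ is an integer multiple of $1/\delta$. Fine rounding is harmless, because moving each exposure by at most $r$ moves every quantile by at most $mr$. Models with several outcomes per obligor fit the framework by using one indicator, with its own generic loss, for each outcome.

The next theorem is the converse. We set $y_0^*=0$, so that $y_j^*$ is the value of $D_j(\delta)$ when the VaR scenario does not change.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Fix $j$, $p>0$, an interval $J$, and $0<|\delta|\le1/N$. The set of levels $\alpha$ for which $q\in J$ and $D_j(\delta)\ne y_j^*$ has expected Lebesgue measure at most*

$$\mathbb E\Pr\{P(Y)\le p,\ L\in J\}+4N|\delta|/p.$$

*Proof.* A scenario $y$ is the VaR scenario exactly for the levels in

$$I_y=\big(\Pr\{L<l\cdot y\},\ \Pr\{L\le l\cdot y\}\big], \tag{11}$$

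an interval of length $P(y)$. The first term of the bound accounts for the scenarios with $P(y)\le p$. There are at most $1/p$ others. It therefore suffices to show that the perturbation moves each endpoint of $I_y$ by at most $2N|\delta|$ in expectation.

For $j=0$, this follows from (2) and $\mathrm E|S|\le N$. For $j\ge1$, an endpoint moves by at most $\Pr\{Y\ne y,\ |L-l\cdot y|\le|\delta|\}$. The expectation of this quantity is at most $2N|\delta|$, because $l\cdot(y'-y)$ has a density bounded by $N$ whenever $y'\ne y$. □

We can also compare $v_0$ with the derivative studied by Fu et al. (2009). Replace the loss of obligor $i$ by $l_i+\tau\zeta_i$. Here the $\zeta_i$ are i.i.d., are independent of $Y$, are redrawn in every replication, and have a continuous density of bounded variation supported in $[-1,1]$. Let $q_{\alpha,\tau}(\theta)$ be the resulting quantile.

**Corollary 1.** *In the setting of Theorem 2, let $l\in\mathcal G$ satisfy (9) and $q\ge1$. There is a constant $C'$, depending only on $\beta$ and the law of $\zeta_1$, such that $q'_{\alpha,\tau}(\theta)$ exists and*

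$$|q'_{\alpha,\tau}(\theta)-v_0|\le C'N^9\big(\varepsilon+\sqrt\tau+\Delta/\tau\big)$$

*for every $\tau>0$ for which the right-hand side is at most one.*

Over this range, the sensitivity is therefore essentially independent of the size and shape of the noise that makes the loss continuous.

## 3. An Estimator of the Sensitivity

Suppose that one replication yields, for every $t$, unbiased estimates $\hat A(t)$ of $a_j(t)$ and $\hat Z(t)$ of $f(t)$, each with second moment at most $4N^2$. By (5), the random variables inside the expectations in (6) have this property. So do their conditional expectations given any variables, which may differ between the numerator and the denominator.

Let $\hat q$ be the $\lceil n\alpha\rceil$th order statistic of $n$ simulated losses. Let $\bar A$ and $\bar Z$ be the averages of $\hat A$ and $\hat Z$ over $n$ further independent replications. We estimate $v_j$ by

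$$\hat v_j=\bar A(\hat q)/\bar Z(\hat q).$$

**Theorem 4.** *In the setting of Theorem 2, let $l\in\mathcal G$ satisfy (9). There is a constant $C$, depending only on $\beta$, such that for $1\le z\le\sqrt n/(CN^9)$, with simulation probability at least $1-C/z^2$,*

$$|\hat v_j-v_j|\le CN^9\big(z\,n^{-1/2}+\Delta\big).$$

**Remark 4.** The kernel does not change with $n$, so no tradeoff between bias and variance has to be tuned. By (10), the same estimator approximates $D_j(\delta)$ throughout the range in Remark 1, with a sample size that does not grow as $\delta$ decreases. Conditioning may reduce the variance, but the rate does not depend on it.

## 4. Portfolio Credit Risk with Fixed Exposures

We take the model of Bassamboo et al. (2008), with the distributions used in the numerical example of Fu et al. (2009). Obligor $i$ defaults if

$$\frac{\rho Z+\sqrt{1-\rho^2}\,\eta_i}{W}<x.$$

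Here $0<\rho<1$, the threshold $x<0$ is common to all obligors, $Z$ and the $\eta_i$ are standard normal, $W$ is exponential with rate $\theta$, and all these variables are independent. The exposures are drawn once, independently, from a fixed density on $[0,1]$ with total variation $V_1$ and mean $\bar l$. The uniform density is an example.

### 4.1. The Critical Perturbation Size

Given $(Z,W)$, the obligors default independently with probability

$$U=\Phi\big((xW-\rho Z)/\sqrt{1-\rho^2}\big),$$

where $\Phi$ is the standard normal distribution function. The variable $U$ has a continuous positive density $g$ on $(0,1)$. Let $u_\alpha=u_\alpha(\theta)$ be its $\alpha$-quantile, and define

$$H=-u_\alpha\log u_\alpha-(1-u_\alpha)\log(1-u_\alpha).$$

Take $N=N_1m$ for a constant $N_1>\max\{V_1,\bar l/g(u_\alpha)\}$. For large $m$, Assumption 2 holds with $S=\mathrm E[1/\theta-W\mid Y]$, by a second-order expansion of the exponential density in $\theta$.

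**Theorem 5.** *In this model, fix $\alpha\in(0,1)$ and let $m\to\infty$. The following limits hold in $\mathbb P$-probability.*

*(a) $v_0/m\to\bar l\,u_\alpha'(\theta)>0$ and $v_1\to u_\alpha\in(0,1)$.*

*(b) If $0<\gamma<H$, then*

$$\max_{0\le j\le m}\ \sup_{e^{-\gamma m}\le|\delta|\le m^{-10}}|D_j(\delta)-v_j|\to0.$$

*Moreover, for some $c'>0$, we have $\max_j|D_j(e^{-\gamma m})-v_j|\le e^{-c'm}$ with probability tending to one.*

*(c) If $\gamma>H$ and $\delta=e^{-\gamma m}$, there is an open interval of levels around $\alpha$ in which the set of levels with $D_0(\delta)\ne0$ or $D_1(\delta)\notin\{0,1\}$ has Lebesgue measure tending to zero.*

### 4.2. Conditioning for the Common Shock

Fu et al. (2009, §4.2) integrate out $W$ to obtain the numerator of (1), and use a second conditioning for the denominator. Their first conditioning now suffices for both terms.

Obligor $i$ defaults exactly when $W<\xi_i$, where $\xi_i=(\rho Z+\sqrt{1-\rho^2}\,\eta_i)/x$. The points $\xi_i$ cut $(0,\infty)$ into at most $m+1$ intervals. On the $r$th interval, the loss has a constant value $L_r$, and $W$ falls there with a known probability $w_r(\theta)$. We may take

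$$\hat Z(t)=\sum_rw_r(\theta)\,k(t-L_r),\qquad \hat A(t)=-\sum_rw_r'(\theta)\,K(t-L_r).$$

These are the conditional expectations of $k(t-L)$ and $-(1/\theta-W)K(t-L)$ given the $\xi_i$. They meet the requirements of §3 for $j=0$ once $N\ge1/\theta$, and they cost one sort per replication.

## 5. Concluding Remarks

For additive losses with generic exposures, a large supply of unlikely scenarios can take the place of a density. Under the conditions of Theorem 2, the VaR has a well-defined slope until the perturbation approaches the probability of a single scenario, whatever the dependence among defaults.

The results are sharp only in the exponent. We have not optimized the powers of $N$, and our constant $c$ is exponentially small in $1/\beta$. The bounds should therefore not be read as numerical guarantees for portfolios of moderate size, and we report no experiments. The converse concerns most levels, whereas the expansion holds at each prescribed level. Losses that are nonlinear in the generic constants, such as waiting times in a queue driven by empirical distributions, remain to be treated.

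## Appendix

In §§A.1–A.3, $C$ denotes a constant that depends only on $\beta$ and may change from line to line.

### A.1. Proof of Theorem 1

We use the following published inequality. The case $r=2$ is due to Kane and Tao (2017), and de Dios Pont et al. (2023) proved further cases and proposed the general statement.

**Lemma 1** (Kovač 2023). *For all positive integers $m,r$ and every $A\subset\{0,1\}^m$, the number of tuples in $A^{2r}$ with $y_1+\dots+y_r=y_{r+1}+\dots+y_{2r}$ in $\mathbb Z^m$ is at most $|A|^{\log_2\binom{2r}r}$.*

Put $\nu=2r-\log_2\binom{2r}r$. Since $\binom{2r}r\le4^r/\sqrt{\pi r}$, we can fix $r=r(\beta)\ge4$ so that $\beta\nu\ge5$. Let $c=1/(2r)$.

**Lemma 2.** *For the weights of Theorem 1 and any nonzero integers $n_1,\dots,n_{2r}$,*

$$\sum_{y_1,\dots,y_{2r}}1\Big\{\sum_jn_jy_j=0\Big\}\prod_jw(y_j)\le Cp^\nu.$$

*Proof.* Let $\hat w(x)=\sum_yw(y)e^{\mathrm iy\cdot x}$ on the $m$-dimensional torus with normalized measure. The sum equals $\int\prod_j\hat w(n_jx)\,dx$. Each map $x\mapsto n_jx$ preserves the measure, so Hölder's inequality bounds the sum by $\|\hat w\|_{2r}^{2r}$.

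The function $w/p$ takes values in $[0,1]$ and sums to at most $\lceil1/p\rceil$. It is therefore a convex combination of indicators of sets $A$ with $|A|\le\lceil1/p\rceil\le2/p$. The number counted in Lemma 1 is $\|\widehat{1_A}\|_{2r}^{2r}$. By convexity, $\|\hat w\|_{2r}^{2r}\le p^{2r}(2/p)^{2r-\nu}\le Cp^\nu$. □

Let $\mu$ be the measure that puts mass $w(y)$ at $l\cdot y$. Fix a real even Schwartz function $\phi$ with $0\le\hat\phi\le1$, $\hat\phi=1$ on $[-1,1]$, and $\hat\phi=0$ outside $[-2,2]$. Put

$$\phi_\lambda(x)=\lambda\phi(\lambda x),\qquad \psi_\lambda=\phi_{2\lambda}-\phi_\lambda.$$

Then $\hat\psi_\lambda=0$ on $[-\lambda,\lambda]$, $\|\psi_\lambda\|_1\le C$, and $\|\psi_\lambda\|_\infty\le C\lambda$.

Let $\lambda_0=p^{-1/4}$, and let $\Lambda$ be the number of the form $2^n\lambda_0$ in $[p^{-(1-\beta)},2p^{-(1-\beta)})$. We may assume that $N\le\lambda_0$ and that $p$ is below a constant depending on $\beta$. Otherwise, the probability bound in the theorem is vacuous for large $C$.

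*Step 1: Low frequencies.* Let $|\omega|\ge N$ and $b=2\pi/|\omega|$. Relative to the uniform distribution, the density of $l_i$ modulo $b$ is

$$b\sum_{n\in\mathbb Z}h_i(x+nb)\le1+bV_i.$$

The density of $\omega l$ modulo $2\pi$ on the torus is thus at most $e^{bN}\le e^{2\pi}$. Parseval's identity gives

$$\mathbb E|\hat\mu(\omega)|^2\le e^{2\pi}\sum_yw(y)^2\le Cp.$$

On $|\omega|\le N$, we have $|\hat\phi_{\lambda_0}-\hat k|\le p$ by (4). Fourier inversion now yields

$$\mathbb E\|\mu*\phi_{\lambda_0}-\mu*k\|_\infty\le Np+C\sqrt p\int(\hat\phi_{\lambda_0}+\hat k)\le Cp^{1/4}.$$

This norm is therefore at most $p^{1/8}$, except with probability $Cp^{1/8}$.

*Step 2: Moments at high frequencies.* Let $\varrho$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a finite first absolute moment, and $\hat\varrho$ vanishes outside $[-1,1]$. Form $l'$ by adding $p^{1/8}$ times an independent $\varrho$-distributed variable to each $l_i$.

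The density of $l_i'$ is at most $N$, and its characteristic function vanishes outside $[-p^{-1/8},p^{-1/8}]$. Because $\|h_i-h_i(\cdot+u)\|_1\le|u|V_i$, the laws of $l$ and $l'$ differ by at most $CNp^{1/8}$ in total variation.

Let $T_\lambda(x)=\sum_yw(y)\psi_\lambda(x-l'\cdot y)$. We claim that

$$\mathbb E\,T_\lambda(x)^{2r}\le CN^{2r}p^5\qquad\text{for all }x\text{ and }\lambda_0\le\lambda\le p^{-(1-\beta)}. \tag{12}$$

Expand the power as a sum over tuples $(y_1,\dots,y_{2r})$. View a tuple as the rows of a matrix with columns $z_1,\dots,z_m\in\{0,1\}^{2r}$, and let $\mathcal Z\subset\mathbb R^{2r}$ be the span of the columns. The number of possible spaces $\mathcal Z$ is bounded in terms of $r$. The orthogonal complement $\mathcal Z^\perp$ is the space of linear relations among the $y_j$. There are two cases.

First, suppose that $\mathcal Z$ contains the $j_0$th unit vector for some $j_0$. This vector is a combination of at most $2r$ columns, with coefficients bounded in terms of $r$. By Fourier inversion,

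$$\mathbb E\prod_j\psi_\lambda(x-l'\cdot y_j)=\frac1{(2\pi)^{2r}}\int_{\mathbb R^{2r}}\prod_j\hat\psi_\lambda(\omega_j)e^{\mathrm ix\omega_j}\prod_{i=1}^m\mathbb E\,e^{-\mathrm i(\omega\cdot z_i)l_i'}\,d\omega.$$

The last product vanishes unless $|\omega\cdot z_i|\le p^{-1/8}$ for every $i$. But then $|\omega_{j_0}|\le Cp^{-1/8}<\lambda$, so $\hat\psi_\lambda(\omega_{j_0})=0$. Such tuples contribute nothing.

Second, suppose that $\mathcal Z$ contains no coordinate unit vector. Then the rational subspace $\mathcal Z^\perp$ lies in no coordinate hyperplane, so it contains an integer vector with no zero entry. By Lemma 2, the tuples with this $\mathcal Z$ have total weight at most $Cp^\nu$.

Let $d=\dim\mathcal Z^\perp$. The space $\mathcal Z$ determines a choice of $2r-d$ linearly independent rows, together with the coefficients that express the other $d$ rows in terms of them. The total weight is therefore also at most $p^d$.

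The independent rows have a nonsingular square minor of order $2r-d$, whose determinant is a nonzero integer. Conditioning on the exposures outside this minor shows that the corresponding variables $l'\cdot y_j$ have a joint density at most $N^{2r-d}$. Using $\|\psi_\lambda\|_1$ for these factors and $\|\psi_\lambda\|_\infty$ for the others, we get

$$\mathbb E\prod_j|\psi_\lambda(x-l'\cdot y_j)|\le CN^{2r}\lambda^d.$$

The contribution of $\mathcal Z$ is thus at most

$$CN^{2r}p^{-(1-\beta)d}\,p^{\max(d,\nu)}\le CN^{2r}p^{\beta\nu}.$$

Summing over $\mathcal Z$ proves (12).

*Step 3: Uniformity.* By (12) and Markov's inequality, $\mathbb P\{|T_\lambda(x)|>Np^c\}\le Cp^4$. Apply this bound on a grid of spacing $p^3$ in $[-1,m+1]$, and for each of the at most $m+1$ values $\lambda=2^n\lambda_0<\Lambda$, $n\ge0$. The total failure probability is at most $CN^2p$. Because $|T_\lambda'|\le C\lambda^2\le Cp^{-2}$, the bound extends to all of $[-1,m+1]$ with an added error $Cp$.

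We return from $l'$ to $l$ at a cost of $CNp^{1/8}$ in probability. The measure $\mu$ is supported in $[0,m]$, so $|\mu*\psi_\lambda|\le C/\lambda\le Cp^{1/4}$ outside $[-1,m+1]$. Summing over $\lambda$ and adding Step 1, we find that, with probability at least $1-CN^2p^c$,

$$\|\mu*\phi_\Lambda-\mu*k\|_\infty\le CN^2p^c. \tag{13}$$

*Step 4: Removing the smoothing.* By (13) and (5), $\|\mu*\phi_\Lambda\|_\infty\le CN^2$. Let $\varrho_\Lambda(x)=\Lambda\varrho(\Lambda x)$. Comparing Fourier transforms gives

$$\mu*\varrho_\Lambda=\mu*\phi_\Lambda*\varrho_\Lambda\le CN^2.$$

Since $\varrho$ is nonnegative and bounded away from zero on $[-1,1]$, every interval of length $1/\Lambda$ has $\mu$-mass at most $CN^2/\Lambda$. Moreover,

$$\Big|1\{x\ge0\}-\int_{-\infty}^x\phi_\Lambda\Big|\le C(1+\Lambda|x|)^{-2}.$$

Summing over intervals of length $1/\Lambda$ shows that the distribution functions of $\mu$ and $\mu*\phi_\Lambda$ differ by at most $CN^2/\Lambda\le CN^2p^{1-\beta}$. Together with (13), this proves (7). □

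### A.2. Proof of Theorem 2

Call a scenario *light* if $P(y)\le p$, and *heavy* otherwise. Let $c$ be half the constant chosen in §A.1, so that $c\le1/4$ and $\Delta\le\varepsilon^2$. We may assume that $N^9\varepsilon$ is smaller than any prescribed constant depending on $\beta$, since otherwise $\mathcal G=\emptyset$ will do.

*Step 1: Light scenarios.* Let $\mathcal A$ consist of the whole cube, the sets $\{y:y_i=1\}$, and the sets $\{y:|y|=d\}$, where $|y|=\sum_iy_i$. The last sets are needed only for Corollary 1. For $A\in\mathcal A$, put

$$F_A(t)=\Pr\{L\le t,\ Y\in A\},\qquad f_A(t)=\mathrm E[1\{Y\in A\}k(t-L)].$$

We write $F$ for the distribution function of $L$. Let $\mathcal G_0$ be the set of $l\in[0,1]^m$ with the following properties.

1. The $2^m$ losses are distinct.
2. Inequality (7) holds for the weights $P1_A$ restricted to light scenarios, for every $A\in\mathcal A$.
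3. Inequality (7), with $\sqrt p$ in place of $p$, holds for the weights $PS^+/N$ and $PS^-/N$ restricted to light scenarios.
4. $\Pr\{Y\text{ heavy},\ L\in J^+\}\le\sqrt\kappa$.

The weights in the third property are admissible, because $P(y)|S(y)|\le N\sqrt{P(y)}$ and $\mathrm E|S|\le N$. Theorem 1 and Markov's inequality give $\mathbb P(\mathcal G_0)\ge1-CN^3\varepsilon$.

Let $\mathcal G_1$ be the set of $l\in\mathcal G_0$ that satisfy (9), and fix such an $l$. By (5) and the fourth property, heavy scenarios contribute at most $N\sqrt\kappa+p$ in absolute value to $f_A$ on $[q-1,q+1]$. Also, $f_A$ and $a_0$ are Lipschitz with constant $CN^2$. Hence, for $b\le1$ and $q-b\le s<t\le q+b$,

$$\big|\Pr\{s<L\le t,\ Y\in A,\ Y\text{ light}\}-(t-s)f_A(q)\big|\le CN^2[(\varepsilon+b)(t-s)+\Delta]. \tag{14}$$

Next, consider $\mathrm E[S(1\{L\le t\}-K(t-L))]$ for $|t-q|\le1$. The light scenarios contribute at most $CN^4\varepsilon$, by (5) and the third property with $s=-1$. Heavy scenarios with loss in $J^+$ contribute at most $3N\kappa^{1/4}$, by the Cauchy–Schwarz inequality. The other heavy scenarios contribute at most $Np$. Thus

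$$\big|\mathrm E[S1\{L\le t\}]+a_0(q)\big|\le CN^4(\varepsilon+|t-q|). \tag{15}$$

Choose a large constant $C_1$, and set

$$b_0=\frac1{C_1N^3},\qquad R_0=C_1N^2\Delta,\qquad R_1=\frac{b_0}{8N}.$$

Our assumption on $\varepsilon$ gives $R_0\le R_1/2$. From (14) and $f(q)\ge1/N$,

$$\Pr\{s<L<t\}\ge\frac{t-s}{2N}-R_0\qquad\text{for }q-b_0\le s<t\le q+b_0. \tag{16}$$

For $R\in[R_0,R_1]$, it follows that $F(q+4NR)\ge\alpha+R$ and $F(q-4NR)<\alpha-R$. Therefore

$$|q_{\alpha'}(\theta,l)-q|\le4NR\qquad\text{whenever }|\alpha'-\alpha|\le R. \tag{17}$$

*Step 2: A given scenario is rarely near level $\alpha$.* Heavy scenarios have small total mass near $q$, but they could still dominate the very short interval around $q$ that matters. The difficulty is that $q$ itself depends on $l$.

With $I_y$ as in (11), let $E_y$ be the set of $l\in\mathcal G_1$ for which $I_y$ meets $[\alpha-R,\alpha+R]$. We claim that, for $R\in[R_0,R_1]$,

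$$\mathbb P(E_y)\le CN^4\,(R+P(y))\,\mathbb P\{l\cdot y\in J^+\}. \tag{18}$$

On $E_y$, (17) gives $|l\cdot y-q|\le b_0/2$. Put $D=8N(R+P(y))$. If $D>b_0/2$, then (18) follows from $E_y\subset\{l\cdot y\in J^+\}$. Suppose from now on that $D\le b_0/2$.

Let $s_y\in\{-1,1\}^m$ have coordinates $2y_i-1$. For every $y'\ne y$, we have $s_y\cdot(y'-y)\le-1$. Thus moving $l$ in direction $s_y$ raises the loss of $y$ relative to the loss of every other scenario, at rate at least one.

Start at $l\in E_y$ and move to $l+us_y$ with $u\ge D$. The left endpoint of $I_y$ increases by at least the original probability of $\{l\cdot y<L<l\cdot y+D\}$. By (16), this probability is at least

$$4(R+P(y))-R_0>2R+P(y).$$

On $E_y$, however, the left endpoint lies in $[\alpha-R-P(y),\alpha+R]$. Hence $l+us_y\notin E_y$, and the sets $E_y+nDs_y$, $n=0,1,\dots$, are disjoint.

Let $\chi:\mathbb R\to[0,1]$ be a 1-Lipschitz function that equals one within distance 1 of $J$ and vanishes beyond distance 2. Put $G(l)=\chi(l\cdot y)\prod_ih_i(l_i)$. Since $G$ has compact support, telescoping along $s_y$ and using disjointness gives

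$$\mathbb P(E_y)=\int_{E_y}G\le\sum_{n\ge0}\int_{E_y+nDs_y}|G-G(\cdot+Ds_y)|\le\|G-G(\cdot+Ds_y)\|_1.$$

With the other coordinates fixed, the function $l_i\mapsto h_i(l_i)\chi(l\cdot y)$ has total variation at most $V_i+1$. It vanishes identically unless $l\cdot y\in J^+$ for every $l_i\in[0,1]$. Shifting one coordinate at a time therefore bounds the last norm by

$$D\sum_i(V_i+1)\,\mathbb P\{l\cdot y\in J^+\}\le2ND\,\mathbb P\{l\cdot y\in J^+\}.$$

This proves (18).

*Step 3: Heavy scenarios.* Let $B(R)$ be the measure of the levels in $[\alpha-R,\alpha+R]$ whose VaR scenario is heavy. Since $\min(P(y),2R)(R+P(y))\le3RP(y)$, inequality (18) gives

$$\mathbb E[B(R)1_{\mathcal G_1}]\le\sum_{y\text{ heavy}}\min(P(y),2R)\,\mathbb P(E_y)\le CN^4R\kappa.$$

Obtain $\mathcal G$ from $\mathcal G_0$ by removing those $l\in\mathcal G_1$ for which $B(R)>\varepsilon R$ for some $R=2^{-n}R_1\ge R_0$, $n\ge0$. There are at most $m+1$ such values of $R$, so $\mathbb P(\mathcal G)\ge1-CN^5\varepsilon$. If there are no heavy scenarios, then $\mathcal G=\mathcal G_0$, which does not depend on $\alpha$.

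Now fix $l\in\mathcal G\cap\mathcal G_1$. By monotonicity, $B(R)\le2\varepsilon R$ for all $R\in[R_0,R_1]$. Given $0\le b\le1/2$, put $R=C_2N^2(b+\Delta)$. For a large constant $C_2$, we have $R\ge R_0$, and (14) shows that the light scenarios with $|L-q|\le b$ have mass at most $R/2$. Also, $R\le R_1$ provided that $b\le b_1:=1/(C_3N^6)$, where $C_3$ is large.

The levels whose quantile lies in $[q-b,q+b]$ form an interval that contains $\alpha$. If its length were at least $R$, then $B(R)\ge R/2$, which is impossible. The interval is therefore contained in $[\alpha-R,\alpha+R]$. We conclude that, for $0\le b\le b_1$,

$$\begin{aligned}\Pr\{|L-q|\le b\}&\le CN^2(b+\Delta),\\ \Pr\{|L-q|\le b,\ Y\text{ heavy}\}&\le CN^2\varepsilon(b+\Delta).\end{aligned} \tag{19}$$

In particular, $0\le F(q)-\alpha\le CN^2\Delta$. Combining (14) and (19), we have for $|x|\le b_1$ and $A\in\mathcal A$,

$$|F_A(q+x)-F_A(q)-xf_A(q)|\le CN^2(\varepsilon|x|+x^2+\Delta). \tag{20}$$

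*Step 4: Inversion.* Let $F^\delta$ be the distribution function after perturbation $j$. For $j\ge1$ and $A=\{y:y_j=1\}$,

$$F^\delta(t)=F(t)-F_A(t)+F_A(t-\delta).$$

For $j=0$, (2) gives $|F^\delta(t)-F(t)-\delta\mathrm E[S1\{L\le t\}]|\le N\delta^2$. In both cases, (15) and (20) show that, when $z:=|x|+|\delta|\le b_1$,

$$|F^\delta(q+x)-\alpha-xf(q)+\delta a_j(q)|\le CN^4(\varepsilon z+z^2+\Delta). \tag{21}$$

Take $x=\delta v_j\pm u$, where $u=C_4N^9(\varepsilon|\delta|+\delta^2+\Delta)$. Since $|v_j|\le2N^2$, we have $z\le3N^2|\delta|+u$. The right-hand side of (21) is then at most

$$CN^8(\varepsilon|\delta|+\delta^2+\Delta)+CN^4(\varepsilon+u)u.$$

Choose $C_4$ so that the first term is at most $u/(3N)$. When $N^9\varepsilon$ and $N^9|\delta|$ are small enough, we have $z\le b_1$, and the second term is also at most $u/(3N)$. On the other hand, $xf(q)-\delta a_j(q)=\pm uf(q)$ and $uf(q)\ge u/N$. Hence

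$$F^\delta(q+\delta v_j-u)<\alpha<F^\delta(q+\delta v_j+u),$$

which proves (10). □

### A.3. Proofs of Corollary 1 and Theorem 4

Both proofs use the following consequence of $f(q)\ge1/N$ and $|v_j|\le2N^2$. If $\tilde a$ and $\tilde f$ are within $e\le1/(2N)$ of $a_j(q)$ and $f(q)$, respectively, then

$$|\tilde a/\tilde f-v_j|\le6N^3e. \tag{22}$$

*Proof of Corollary 1.* Here constants may also depend on the law of $\zeta_1$. For large $C'$, the hypothesis implies that $\tau\ge\Delta$ and $2m\tau\le b_1$. The noisy loss $L_\tau$ is within $m\tau$ of $L$, so its quantile $t$ is within $m\tau$ of $q$. The indicators $1\{L_\tau\le t\}$ and $1\{L\le q\}$ therefore agree unless $|L-q|\le2m\tau$. By (15), (19), and the Cauchy–Schwarz inequality,

$$\big|\mathrm E[S1\{L_\tau\le t\}]+a_0(q)\big|\le CN^4(\varepsilon+\sqrt\tau).$$

Let $g_d$ be the density of $\zeta_1+\dots+\zeta_d$. It is continuous, is supported in $[-m,m]$, and has total variation at most that of $g_1$. Near $t$, the variable $L_\tau$ has a continuous density, whose value at $t$ is

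$$\sum_{d=1}^m\int\tau^{-1}g_d\big((t-x)/\tau\big)\,dF_{A_d}(x),\qquad A_d=\{y:|y|=d\}.$$

Insert (20), and integrate its remainder by parts. The $d$th integral is within $CN^4(\varepsilon+\tau+\Delta/\tau)$ of $f_{A_d}(q)$. Since $q\ge1$, we have $|f_{A_0}(q)|\le p$. The density is thus within $CN^5(\varepsilon+\tau+\Delta/\tau)$ of $f(q)$, and in particular it is positive.

The function $s\mapsto\mathrm E[S1\{L_\tau\le s\}]$ is continuous at $t$. By (2), the distribution function of $L_\tau$ is therefore jointly differentiable at $(t,\theta)$, and (1) holds. Now apply (22). □

*Proof of Theorem 4.* The variable $\hat q$ has the same law as $q_{\alpha'}(\theta,l)$, where $\alpha'$ is the $\lceil n\alpha\rceil$th order statistic of $n$ uniform variables. The mean square of $\alpha'-\alpha$ is at most $C/n$. Put $R=R_0+z/\sqrt n\le R_1$. By (17), $|\hat q-q|\le4NR$, except with probability $C/z^2$.

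On that event, $a_j(\hat q)$ and $f(\hat q)$ are within $CN^3R$ of their values at $q$. Given $\hat q$, both sample averages have variance at most $4N^2/n$. They are therefore within $Nz/\sqrt n$ of their means, except with probability $8/z^2$. Inequality (22) bounds the error by $CN^6R$, which proves the theorem. □

### A.4. Proof of Theorem 5

Constants may now depend on the model, $\alpha$, and $\gamma$. Let $\Sigma_1=\sum_il_i$ and $\Sigma_2=\sum_il_i^2$. Then $\Sigma_1/m\to\bar l$, and $\Sigma_2/m$ tends to a positive constant. Since $\mathrm E(L-U\Sigma_1)^2\le m/4$, we have $q/m\to\bar l u_\alpha$. The corresponding limit holds at every fixed level.

*(a)* We first show that, for every continuous function $b$ on $[0,1]$ and every $t_m=t_m(l)$ with $t_m/m\to\bar lu_\alpha$,

$$m\,\mathrm E[b(U)k(t_m-L)]\to b(u_\alpha)g(u_\alpha)/\bar l. \tag{23}$$

By Hoeffding's inequality and (5), the values $u$ of $U$ with $|u-t_m/\Sigma_1|>m^{-2/5}$ contribute $o(1/m)$ to the expectation. The remaining values lie in a fixed compact subset of $(0,1)$, with probability tending to one. For these values,

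$$\mathrm E[k(t-L)\mid U=u]=\frac1{2\pi}\int\hat k(\omega)e^{\mathrm i\omega t}\prod_i\big(1-u+ue^{-\mathrm i\omega l_i}\big)\,d\omega.$$

The product has modulus at most $\exp\{-c\sum_i(1-\cos\omega l_i)\}$. Because $l_1$ has a density, $\sup_{|\omega|\ge1}\mathbb E\cos\omega l_1<1$. By (4) and Markov's inequality, the range $|\omega|\ge1$ thus contributes an exponentially small amount, uniformly in $u$ and $t$, with probability tending to one.

For $|\omega|\le1$, the $i$th factor differs from

$$\exp\{-\mathrm i\omega ul_i-\omega^2u(1-u)l_i^2/2\}$$

by at most $C|\omega|^3$, and both have modulus at most $e^{-c\omega^2l_i^2}$. The two products therefore differ by at most $Cm|\omega|^3e^{-c\omega^2\Sigma_2}$, whose integral is $O(1/m)$. Hence $\mathrm E[k(t-L)\mid U=u]$ is within $O(1/m)$ of the normal density with mean $u\Sigma_1$ and variance $u(1-u)\Sigma_2$.

Integrate over $u$ against $bg$. The error is $O(m^{-7/5})$. The substitution $u=t_m/\Sigma_1+z/\sqrt m$ and dominated convergence then give (23).

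Taking $b=1$ gives $mf(q)\to g(u_\alpha)/\bar l$. Taking $b(u)=u$ and $t_m=q-l_1$, and applying the same argument to the other $m-1$ obligors, gives $ma_1(q)\to u_\alpha g(u_\alpha)/\bar l$. Finally, (5) gives

$$a_0(q)\to-\mathrm E[(1/\theta-W)1\{U\le u_\alpha\}]=g(u_\alpha)u_\alpha'(\theta).$$

This limit is positive, because $\Pr\{U\le u_\alpha\mid W\}$ is strictly increasing in $W$. Part (a) follows.

*(b)* For a small $\tau>0$, let

$$J=[m\bar l(u_\alpha-\tau),\ m\bar l(u_\alpha+\tau)],\qquad \mathcal Y=\{y:\big||y|/m-u_\alpha\big|\le2\tau\}.$$

By the proof of (a) and the choice of $N_1$, condition (9) holds with probability tending to one. Hoeffding's inequality, applied to the exposures, gives for large $m$

$$\mathbb P\{l\cdot y\in J^+\}\le e^{-cm}\qquad\text{for every }y\notin\mathcal Y. \tag{24}$$

Choose $\gamma<\gamma'<H$, and put $p=e^{-\gamma'm}\ge2^{-m}$. By exchangeability, $P(y)\le1/\binom m{|y|}$. For small $\tau$ and large $m$, Stirling's formula therefore shows that every scenario in $\mathcal Y$ is light. By (24), $\kappa\le e^{-cm}$.

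Choose $\beta\in(0,1/2]$ with $(1-\beta)\gamma'>\gamma$. Then $\varepsilon$ is exponentially small, and so is $\Delta/|\delta|$ for $|\delta|\ge e^{-\gamma m}$. Dividing (10) by $|\delta|$ proves both assertions.

*(c)* Choose $H<\gamma'<\gamma$, and put $p=e^{-\gamma'm}$. For small $\tau$, Stirling's formula gives $p|\mathcal Y|\to0$. By (24),

$$\mathbb E\Pr\{P(Y)\le p,\ L\in J\}\le p|\mathcal Y|+e^{-cm}\to0.$$

Also, $N\delta/p\to0$. With probability tending to one, all levels in a fixed neighborhood of $\alpha$ have their quantiles in $J$. Theorem 3, applied with $j=0$ and $j=1$, completes the proof. □

## References

Bassamboo, A., S. Juneja, A. Zeevi. 2008. Portfolio credit risk with extremal dependence: Asymptotic analysis and efficient simulation. *Oper. Res.* **56** 593–606.

Beier, R., B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35** 855–881.

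Borgs, C., J. Chayes, B. Pittel. 2001. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* **19** 247–288.

Borgs, C., J. Chayes, S. Mertens, C. Nair. 2009. Proof of the local REM conjecture for number partitioning. I: Constant energy scales. *Random Structures Algorithms* **34** 217–240.

de Dios Pont, J., R. Greenfeld, P. Ivanisvili, J. Madrid. 2023. Additive energies on discrete cubes. *Discrete Anal.* arXiv:2112.09352.

Fang, F., X. Shen, Q. Wang. 2026. Importance sampling enhanced with the COS method for the portfolio risk allocation. arXiv:2608.30749.

Fu, M. C., L. J. Hong, J.-Q. Hu. 2009. Conditional Monte Carlo estimation of quantile sensitivities. *Management Sci.* **55** 2019–2027.

Glasserman, P. 2005. Measuring marginal risk contributions in credit portfolios. *J. Comput. Finance* **9**(2) 1–41.

Glasserman, P., J. Li. 2005. Importance sampling for portfolio credit risk. *Management Sci.* **51** 1643–1656.

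Gordy, M. B. 2003. A risk-factor model foundation for ratings-based bank capital rules. *J. Financial Intermediation* **12** 199–232.

Hong, L. J. 2009. Estimating quantile sensitivities. *Oper. Res.* **57** 118–130.

Kane, D., T. Tao. 2017. A bound on partitioning clusters. *Electron. J. Combin.* **24**(2) P2.31.

Kaufman, R. 1968. On Hausdorff dimension of projections. *Mathematika* **15** 153–155.

Klartag, B., S. Sodin. 2012. Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* **56** 403–419.

Kovač, V. 2023. On binomial sums, additive energies, and lazy random walks. *J. Math. Anal. Appl.* **528** 127510.

Liu, G., L. J. Hong. 2009. Kernel estimation of quantile sensitivities. *Naval Res. Logist.* **56** 511–525.

Lueker, G. S. 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* **12** 51–62.

Martin, R., K. Thompson, C. Browne. 2001. VaR: Who contributes and how much? *Risk* **14**(8) 99–102.

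Peng, Y., M. C. Fu, P. W. Glynn, J.-Q. Hu. 2017. On the asymptotic analysis of quantile sensitivity estimation by Monte Carlo simulation. *Proc. 2017 Winter Simulation Conf.*

Peng, Y., M. C. Fu, J. Hu, P. L'Ecuyer, B. Tuffin. 2021. Variance reduction for generalized likelihood ratio method in quantile sensitivity estimation. *Proc. 2021 Winter Simulation Conf.*

Politis, D. N., J. P. Romano. 1999. Multivariate density estimation with general flat-top kernels of infinite order. *J. Multivariate Anal.* **68** 1–25.

Spielman, D. A., S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* **51** 385–463.

Sui, Y., Y. Tang. 2026. RiskTrace: Exact attribution for nonsmooth financial risk, capital, and margin frameworks. arXiv:2609.32238.
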